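# EXACT CHARACTERIZATIONS OF PARETO MINIMA FOR ARBITRARILY MANY CONVEX CRITERIA IN $n$ VARIABLES

Claude

*Autonomous unpublished manuscript*

For an arbitrary, possibly infinite, family of convex criteria on a convex subset of $R^n$, we characterize Pareto minima by sequences of Lagrangians with at most $n+1$ terms, one sequence for each criterion. At each feasible point the Lagrangian inequality eventually holds without an error term. For differentiable criteria one sequence with at most $n+\rho\le 2n$ terms suffices, where $\rho$ is the rank of the gradients. If the criteria and convex constraints are jointly analytic in the variables and in an index ranging over a compact subanalytic set, we also obtain a gradient characterization with at most $2n$ real multipliers. All three bounds are sharp, and no constraint qualification is used.

*Key words:* Pareto minimum, infinitely many criteria, characterization of optimality, Helly's theorem, semi-infinite programming, convex functions.

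## 1. INTRODUCTION

Let $\Phi^k$, $k\in P$, be real convex functions on a convex set $C\subset R^n$, where $P$ is any nonempty set. We call $x^*\in C$ a *Pareto minimum* if

$$x\in C,\quad \Phi^k(x)\le\Phi^k(x^*)\ \ \forall k\in P\quad\Longrightarrow\quad \Phi^k(x)=\Phi^k(x^*)\ \ \forall k\in P .$$

For finitely many differentiable criteria on $R^n$, Zlobec [19], following [2], characterized such points by one multiplier system for each criterion, and also by a single restricted Lagrangian. His conditions involve cones of constancy and minimal index sets of active constraints. We recall the second one in Section 5.

Later characterizations avoid these index sets. Some are asymptotic, in that the multiplier relation holds up to an error that tends to zero. Examples are the conditions of Glover, Jeyakumar and Rubinov [11]; earlier conditions of this type are Stein's criterion of admissibility [17] and the limiting Lagrangian of convex programming [6]. Others are exact. Che, Kim, Kojima and Ryan [9] showed that, for finitely many criteria and a closed convex set of outcomes, Pareto points are the optimizers of weighted sums with positive hyperreal weights. In the language of statistical decisions, Duanmu, Roy and Schrittesser [10] proved such a theorem for any number of criteria and in any dimension. Their sum is taken in a saturated nonstandard model and has hyperfinitely many terms.

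We show that in $R^n$ one can have exactness, an arbitrary index set, and a number of terms bounded by the dimension, all at once. Ordinary sequences replace the nonstandard model. Theorem 2.1 uses $n+1$ terms and assumes only convexity. Theorem 3.1 uses one sequence of Lagrangians and assumes differentiability, as in [19]. Theorem 4.1 is a finite condition on gradients at $x^*$, for analytic families over compact subanalytic index sets of any dimension. In Section 5 we recover Zlobec's multipliers, show that his single-Lagrangian condition involves no multipliers once there are more than $n+1$ criteria, and prove that our bounds are sharp.

## 2. A CHARACTERIZATION BY LAGRANGIANS WITH $n+1$ TERMS

We say that $x^*$ *eventually minimizes* a sequence of functions $L_1,L_2,\dots$ if for every $x\in C$ there is an index $j(x)$ such that

$$L_j(x)\ge L_j(x^*)\quad\text{for all } j\ge j(x).$$

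For $r\in P$, an *$r$-Lagrangian* is a function of the form

$$L=\Phi^r+\sum_{i=1}^n\lambda_i\Phi^{k_i},\qquad k_i\in P,\quad \lambda_i\ge0 .$$

Both the indices and the multipliers may vary along a sequence of $r$-Lagrangians.

**2.1. Theorem.** *Let $\Phi^k$, $k\in P$, be any family of real convex functions on a convex set $C\subset R^n$. A point $x^*\in C$ is a Pareto minimum if, and only if, for every $r\in P$ it eventually minimizes some sequence of $r$-Lagrangians.*

The set $C$ need not be closed, the criteria need not be continuous on its boundary, and $P$ carries no topology.

The proof rests on two lemmas. The first treats finitely many competitors of $x^*$. Linear programming duality was applied to general convex programs by Blair [5], a finiteness argument like Step 3 below underlies [10], and the use of Helly's theorem to count multipliers is classical [16], [6], [18]. The usual linearization, by randomizing over the competitors, takes place in a space whose dimension is their number, so Helly's theorem gives no uniform bound there. We use instead piecewise linear models in $R^n$, whose pieces are common to all the criteria.

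**2.2. Lemma.** *Let $x^*$ be a Pareto minimum, let $r\in P$, and let $X\subset C$ be finite. Then some $r$-Lagrangian satisfies $L(x)\ge L(x^*)$ for all $x\in X$.*

Proof. We may assume that $x^*=0$, that $\Phi^k(0)=0$ for all $k$, and that $X$ is nonempty and does not contain $0$. Let $E$ be the linear span of $X$ and $K$ the convex cone generated by $X$. For $d\in K$ put

$$g^k(d)=\min\Big\{\sum_{x\in X}p_x\Phi^k(x):\ \sum_{x\in X}p_x\,x=d,\ \ p\ge0\Big\}.\tag{2.1}$$

If $p\ge0$ and $\sum p_xx=0$, then $\sum p_x\Phi^k(x)\ge0$ by Jensen's inequality. So the linear program (2.1) is bounded. It therefore has a basic optimal solution, that is, one supported on a linearly independent subset of $X$. Each $g^k$ is finite, convex and positively homogeneous on $K$.

*Step 1. The origin is Pareto minimal for the functions $g^k$:*

$$d\in K,\quad g^k(d)\le0\ \ \forall k\in P\quad\Longrightarrow\quad g^k(d)=0\ \ \forall k\in P.\tag{2.2}$$

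A given $d\in K$ has only finitely many basic representations $d=\sum p_xx$. Choose $\alpha>0$ such that $\alpha\sum p_x\le1$ for all of them. This $\alpha$ does not depend on $k$. By convexity, $\alpha d\in C$ and

$$\Phi^k(\alpha d)\le\alpha g^k(d),\qquad k\in P.$$

If all the right-hand sides are nonpositive, then all the left-hand sides vanish, by Pareto minimality. This gives (2.2).

*Step 2. The cone $K$ is a finite union of polyhedral cones, on each of which every $g^k$ is linear.*

Remove from $E$ all subspaces of codimension one that are spanned by subsets of $X$. (If $\dim E=1$, remove the origin.) Call the finitely many components of the remainder *cells*. Since $K$ is convex and has interior in $E$, it is covered by the closures of the cells that meet it.

Take such a cell, a point $d\in K$ in it, and any $k\in P$. Let $B\subset X$ be the support of a basic optimal solution of (2.1). As $d$ lies on none of the removed subspaces, $B$ is a basis of $E$ and $d$ is interior to $\operatorname{cone}B$. The facets of $\operatorname{cone}B$ lie in removed subspaces, so the closure of the cell is contained in $\operatorname{cone}B\subset K$.

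Let $c$ be the linear function on $E$ that agrees with $\Phi^k$ on $B$. The convex function $g^k-c$ is nonpositive on $\operatorname{cone}B$ and vanishes at the interior point $d$. Hence it vanishes on all of $\operatorname{cone}B$, and in particular on the closure of the cell.

*Step 3. There is a finite set $J\subset P$ such that*

$$d\in K,\quad g^k(d)\le0\ \ \forall k\in J\quad\Longrightarrow\quad g^k(d)=0\ \ \forall k\in P.\tag{2.3}$$

Let $K'$ be one of the cones from Step 2, and let $c^k$ be the linear function on $E$ that equals $g^k$ on $K'$. Put $W=\bigcap_{k\in P}\ker c^k$. The image of $K'$ in $E/W$ is a polyhedral cone, so its unit vectors form a compact set, possibly empty. By (2.2) the open sets $\{c^k>0\}$ cover this set, and we select a finite subcover.

If $d\in K'$ and $c^k(d)\le0$ for the selected indices, then $d\in W$, so every $g^k(d)$ is zero. Collecting the selected indices over all the cones $K'$ gives $J$.

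*Step 4. There is a set $J'\subset J$ with at most $n$ elements such that*

$$d\in K,\quad g^k(d)\le0\ \ \forall k\in J'\quad\Longrightarrow\quad g^r(d)\ge0.\tag{2.4}$$

Let $A=\{d\in K:g^r(d)<0\}$. If $A$ is empty, take $J'=\emptyset$. Otherwise $J\ne\emptyset$, by (2.3). A feasible solution of the dual of (2.1), for $k=r$, is a linear function $\ell$ with $\ell\le g^r$ on $K$. Thus $\ell<0$ on $A$. The convex sets

$$A_k=\{d\in A:\ \ell(d)=-1,\ g^k(d)\le0\},\qquad k\in J,$$

lie in an affine space of dimension at most $n-1$, and by (2.3) they have no common point. By Helly's theorem for finite families, some subfamily of at most $n$ sets has no common point. Every point of $A$ has a positive multiple with $\ell=-1$, so (2.4) holds for the indices of this subfamily.

*Step 5.* Suppose that $p\ge0$ and $\sum p_x\Phi^k(x)\le0$ for all $k\in J'$. Then $d=\sum p_xx$ satisfies the hypothesis of (2.4), and so

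$$\sum_{x\in X}p_x\Phi^r(x)\ge g^r(d)\ge0 .$$

By Farkas' lemma there are $\lambda_k\ge0$, $k\in J'$, such that $\Phi^r(x)+\sum_{k\in J'}\lambda_k\Phi^k(x)\ge0$ for all $x\in X$. ■

Applying Lemma 2.2 to the initial parts of a dense sequence does not prove the theorem, because eventual inequalities do not pass to limit points. The second lemma deals with this.

**2.3. Lemma.** *Let $\mathcal U$ be a family of convex subsets of $R^n$ such that every finite set is disjoint from some member of $\mathcal U$. Then there is a sequence $U_j\in\mathcal U$ such that each point of $R^n$ belongs to $U_j$ for only finitely many $j$.*

Proof. The subfamilies $\{U\in\mathcal U:x\notin U\}$, $x\in R^n$, have the finite intersection property. Fix an ultrafilter on $\mathcal U$ containing them all. We say that a property holds for *almost all* $U$ if it holds on a member of this ultrafilter.

For a nonempty affine subspace $H$, let $Z(H)$ be the set of $z\in H$ such that, for every $\varepsilon>0$,

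$$\operatorname{dist}(z,U\cap H)<\varepsilon\quad\text{for almost all }U.$$

The distance to the empty set is $+\infty$. Let $H'$ be the affine hull of $Z(H)$, possibly empty.

We claim that $H'\ne H$. Otherwise $Z(H)$ contains the vertices of a simplex of full dimension in $H$. Its barycenter $z$ lies in the convex hull of any points of $H$ that are sufficiently close to the respective vertices. By convexity, $z\in U$ for almost all $U$. This contradicts the choice of the ultrafilter.

Next, every compact set $S\subset H\setminus H'$ is disjoint from almost all $U$. Indeed, by the ultrafilter property each $z\in S$ is the center of an open ball that misses $U\cap H$ for almost all $U$, and finitely many such balls cover $S$.

Put $H_0=R^n$ and $H_{i+1}=H_i'$. Then $H_q=\emptyset$ for some $q\le n+1$. The sets

$$S_j=\bigcup_{i<q}\{z\in H_i:\ \|z\|\le j,\ \operatorname{dist}(z,H_{i+1})\ge1/j\}$$

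increase with $j$ and cover $R^n$. Each of them is disjoint from almost all $U$. Choose $U_j$ disjoint from $S_j$. ■

Proof of Theorem 2.1. Let $x^*$ be a Pareto minimum. To each $r$-Lagrangian $L$ associate the convex set $\{x\in C:L(x)<L(x^*)\}$. By Lemma 2.2 these sets satisfy the hypothesis of Lemma 2.3, which yields the required sequence.

If $x^*$ is not a Pareto minimum, take $x\in C$ with $\Phi^k(x)\le\Phi^k(x^*)$ for all $k$ and with strict inequality for some $k=r$. Then $L(x)<L(x^*)$ for every $r$-Lagrangian. ■

**Remark.** In the ultrapower by any free ultrafilter on the positive integers, the sequence becomes one Lagrangian with $n+1$ terms. It has hyperreal multipliers and indices in ${}^*P$, and $x^*$ minimizes it exactly over $C$. This is the form to compare with [9] and [10]. For finite $P$, Theorem 2.1 is essentially a combination of those results with Helly's theorem. The infinite case cannot be reduced to a finite subfamily of the given criteria, as Example 5.4 shows.

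## 3. A CHARACTERIZATION BY ONE SEQUENCE OF LAGRANGIANS

Theorem 2.1 asks for one sequence for each criterion. For differentiable criteria a single sequence is enough, and only a prescribed finite set of criteria is required to have positive weights.

**3.1. Theorem.** *Let $\Phi^k$, $k\in P$, be any family of convex functions on $R^n$, differentiable at a point $x^*$ of the convex set $C$. Choose any $I\subset P$ such that the vectors $\nabla\Phi^k(x^*)$, $k\in I$, form a basis of the span of all the gradients at $x^*$, and put $\rho=\operatorname{card}I$. Then $x^*$ is a Pareto minimum on $C$ if, and only if, it eventually minimizes a sequence of the form*

$$L_j=\sum_{k\in I}\Phi^k+\sum_{i=1}^n\lambda_{ij}\Phi^{k_{ij}},\qquad k_{ij}\in P,\quad\lambda_{ij}\ge0.\tag{3.1}$$

*For $1\le\rho\le n$, the bound $n+\rho$ on the number of criteria in (3.1) cannot be lowered.*

Proof. Let $x^*$ be a Pareto minimum. It remains one when the new criterion $\Phi^0=\sum_{k\in I}\Phi^k$ is adjoined to the family. Apply Theorem 2.1 with $r=0$, and divide each Lagrangian by the total coefficient of $\Phi^0$ in it. This gives (3.1).

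Conversely, let $x^*$ eventually minimize (3.1), and let $x\in C$ satisfy $\Phi^k(x)\le\Phi^k(x^*)$ for all $k$. Every point $y$ of the segment $[x^*,x]$ satisfies the same inequalities. For $j\ge j(y)$ we obtain

$$0\le L_j(y)-L_j(x^*)\le\sum_{k\in I}\big(\Phi^k(y)-\Phi^k(x^*)\big)\le0 .$$

So each $\Phi^k$, $k\in I$, is constant on the segment, and $\nabla\Phi^k(x^*)^{\mathsf T}(x-x^*)=0$ for $k\in I$. By the choice of $I$, this equation holds for every $k\in P$. Convexity now gives $\Phi^k(x)\ge\Phi^k(x^*)$ for every $k\in P$, so $x^*$ is a Pareto minimum.

The last assertion is proved in Example 5.3. ■

## 4. A GRADIENT CHARACTERIZATION FOR ANALYTIC FAMILIES

Let $P\neq\emptyset$ and $Q$ be disjoint compact subanalytic subsets of $R^p$, for instance compact semialgebraic sets. Let $\Omega$ be an open set containing $T=P\cup Q$. Let $\Phi(t,x)$ be real analytic on $\Omega\times R^n$ and convex in $x$ for each $t\in T$. The criteria are $\Phi^t=\Phi(t,\cdot)$, $t\in P$, and

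$$C=\{x:\Phi(t,x)\le0\ \ \forall t\in Q\}.$$

The set $Q$ may be empty. For a fixed $x^*\in C$ put

$$f(t,d)=\begin{cases}\Phi(t,x^*+d)-\Phi(t,x^*)&\text{for $t$ near }P,\\ \Phi(t,x^*+d)&\text{for $t$ near }Q,\end{cases}$$

and $F=\{d:f(t,d)\le0\ \forall t\in T\}$. The set $F$ is convex and contains $0$.

An *arc* is an analytic map $\gamma$ from a neighborhood of $0\in R$ into $R^p$ such that $\gamma(s)\in T$ for small $s\ge0$. Constant arcs are allowed. Along an arc we have the expansion

$$f(\gamma(s),d)=\psi_0(d)+s\,\psi_1(d)+s^2\psi_2(d)+\cdots,$$

with coefficients analytic in $d$. Given a subspace $V$, the first coefficient $\psi=\psi_\nu$ that does not vanish identically on $V$, if there is one, is called a *leading term on $V$*. We call it *active* if $\psi(0)=0$. Since

$$\psi(d)=\lim_{s\downarrow0}s^{-\nu}f(\gamma(s),d),\qquad d\in V,\tag{4.1}$$

a leading term is convex on $V$ and nonpositive on $F\cap V$.

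For an active leading term put

$$D_V(\psi)=\{d\in V:\psi(\alpha d)=0\ \ \forall\alpha\in R\}.$$

By analyticity this is the cone of directions of constancy of $\psi|_V$ at $0$. By convexity it is a subspace. It is different from $V$ and orthogonal to $\nabla\psi(0)$.

**4.1. Theorem.** *Under the assumptions of this section, $x^*\in C$ is a Pareto minimum if, and only if, there are subspaces $R^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_q$, $q\ge0$, with the following properties.*

*(a) For each $i=1,\dots,q$ there are $m_i\ge1$ active leading terms $\psi^{ih}$ on $V_{i-1}$ and numbers $\lambda_{ih}>0$ such that*

$$\sum_{h=1}^{m_i}\lambda_{ih}\nabla\psi^{ih}(0)\in V_{i-1}^{\perp},\qquad V_i=\bigcap_{h=1}^{m_i}D_{V_{i-1}}(\psi^{ih}).\tag{4.2}$$

*(b) $\nabla\Phi^t(x^*)\in V_q^\perp$ for every $t\in P$.*

*The terms can be chosen so that $m_1+\dots+m_q\le n+q\le2n$.*

Condition (b) need only be checked on the set $I$ of Theorem 3.1.

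The descent through subspaces follows Abrams and Kerzner [1] and the facial reduction of Borwein and Wolkowicz [7]. Repeated renormalization of an infinite family occurs in Brown's complete class theorem [8]. When $P$ is a single point, Theorem 4.1 is an optimality criterion for convex semi-infinite programs. Earlier criteria without Slater's condition assume a uniform mean value property [3], or use derivatives with respect to the index. The latter idea is due to Kostyukova, Tchemisova and Yermalinskaya [15], for an interval of indices. It was carried to multidimensional index sets in [14], under additional assumptions on the constraints that vanish throughout the feasible set. No such assumptions are made here.

We use two facts about subanalytic sets [4], [12]. Bounded subanalytic sets are preserved by finite unions, intersections, differences and coordinate projections. Also, if $z$ lies in the closure of a subanalytic set $Z$, then there is an analytic curve $\zeta$, defined near $0$, with $\zeta(0)=z$ and $\zeta(s)\in Z$ for small $s>0$ (the curve selection lemma).

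**4.2. Lemma.** *If a subspace $V$ contains $F$ and is not spanned by $F$, then some positive combination of the gradients at $0$ of finitely many active leading terms on $V$ belongs to $V^\perp$.*

Proof. For $t\in T$ and $u\in V$ put

$$\sigma_t(u)=\max\{u^{\mathsf T}d:\ d\in V,\ \|d\|\le1,\ f(t,d)\le0\}\ge0 .$$

Let $N$ be the set of unit vectors $u\in V$ with $\inf_{t\in T}\sigma_t(u)=0$. Every $\sigma_t$ has Lipschitz constant $1$, so $N$ is compact.

We first show that $0\in\operatorname{conv}N$. If not, the vectors $e\in V$ with $u^{\mathsf T}e<0$ for all $u\in N$ form a nonempty open subset of $V$. Choose such an $e$ outside the span of $F$. For each positive integer $j$ there is $t_j\in T$ with $f(t_j,e/j)>0$. Separation in $V$ gives a unit vector $u_j\in V$ such that

$$d\in V,\quad f(t_j,d)\le0\quad\Longrightarrow\quad u_j^{\mathsf T}d\le u_j^{\mathsf T}e/j .$$

Hence $\sigma_{t_j}(u_j)\le\|e\|/j$ and, taking $d=0$, $u_j^{\mathsf T}e\ge0$. A cluster point $u$ of the $u_j$ belongs to $N$ and satisfies $u^{\mathsf T}e\ge0$, a contradiction.

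Now fix $u\in N$. The set

$$Z=\{(t,\varepsilon)\in T\times(0,1]:\ \sigma_t(u)\le\varepsilon\}$$

is subanalytic. Indeed, it is the complement in $T\times(0,1]$ of the projection of the bounded subanalytic set

$$\{(t,\varepsilon,d)\in T\times(0,1]\times V:\ \|d\|\le1,\ f(t,d)\le0,\ u^{\mathsf T}d>\varepsilon\}.$$

Since $T$ is compact, the closure of $Z$ contains a point $(t_0,0)$ with $t_0\in T$. Curve selection gives an arc $\gamma$ with $\sigma_{\gamma(s)}(u)\to0$ as $s\downarrow0$. In particular $f(\gamma(s),u)>0$ for small $s>0$, so the arc has a leading term $\psi$ on $V$. By (4.1), $\psi(0)\le0$ and

$$d\in V,\quad\|d\|\le1,\quad\psi(d)<0\quad\Longrightarrow\quad u^{\mathsf T}d\le0.\tag{4.3}$$

If $\psi(0)$ were negative, small positive multiples of $u$ would violate (4.3). So $\psi$ is active.

Let $v$ be the orthogonal projection of $\nabla\psi(0)$ onto $V$. If $v=0$, this single term proves the lemma. If $v\neq0$, then (4.3) shows that $v^{\mathsf T}d<0$ implies $u^{\mathsf T}d\le0$ for $d\in V$, and so $u$ is a positive multiple of $v$. If this second case occurs for every $u\in N$, the lemma follows from $0\in\operatorname{conv}N$. ■

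Proof of Theorem 4.1. We first observe that (4.2) and $F\subset V_{i-1}$ imply $F\subset V_i$. The function $\sum_h\lambda_{ih}\psi^{ih}$ is convex on $V_{i-1}$, and its value and its derivative along $V_{i-1}$ vanish at $0$. It is therefore nonnegative on $V_{i-1}$. If $d\in F$, every $\psi^{ih}$ is nonpositive on the segment $[0,d]$, and hence vanishes there. By analyticity, $d\in V_i$.

Suppose that (a) and (b) hold. Then $F\subset V_q$. For $d\in F$ and $t\in P$ we get $f(t,d)\ge\nabla\Phi^t(x^*)^{\mathsf T}d=0$. So $x^*$ is a Pareto minimum.

Conversely, let $x^*$ be a Pareto minimum. Starting from $V_0=R^n$, apply Lemma 4.2 as long as the current subspace is not spanned by $F$. Each step gives a strictly smaller subspace containing $F$. After $q\le n$ steps we reach $V_q=\operatorname{span}F$. For $t\in P$ and $d\in F$, Pareto minimality gives $f(t,\alpha d)=0$ for $0\le\alpha\le1$. Thus $\nabla\Phi^t(x^*)^{\mathsf T}d=0$, which proves (b).

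Finally, choose each positive combination with as few terms as possible. The projections onto $V_{i-1}$ of its $m_i$ gradients then have rank $m_i-1$, since a second, independent linear relation would allow us to eliminate a term. These projections are orthogonal to $V_i$. Hence $m_i-1\le\dim V_{i-1}-\dim V_i$, and summation gives the bound. ■

## 5. COMPARISONS WITH EARLIER RESULTS

Karlin's sufficient condition [13], that $x^*$ minimize a sum of finitely many criteria with positive weights, corresponds to a constant sequence of Lagrangians.

To compare with [19], let $P$ be finite and $C=R^n$. Let $P_=$ be the set of $k\in P$ for which there is an $r\ne k$ such that the inequalities $\Phi^l(x)\le\Phi^l(x^*)$, $l\in P\setminus\{r\}$, force $\Phi^k(x)=\Phi^k(x^*)$. Let $D_k$ be the set of directions $d$ such that $\Phi^k(x^*+\alpha d)=\Phi^k(x^*)$ for all small $\alpha\ge0$. Theorem 3.1 of [19] can be stated as follows.

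**5.1. Proposition** (Zlobec). *For finitely many differentiable convex criteria on $R^n$, Pareto minimality of $x^*$ is equivalent to the following alternative: $P_=$ is all of $P$, or some nonzero vector $\lambda\ge0$ satisfies*

$$\sum_{k\in P\setminus P_=}\lambda_k\nabla\Phi^k(x^*)^{\mathsf T}d\ge0\qquad\text{for all } d\in\bigcap_{k\in P_=}D_k.\tag{5.1}$$

**Remark.** These multipliers are limits of ours. Let $x^*$ be a Pareto minimum and $r\notin P_=$, and take the $r$-Lagrangians of Theorem 2.1. Scale them so that their coefficients on $P\setminus P_=$ sum to one, and let $\lambda$ be a cluster point of these coefficient vectors. For $d$ as in (5.1) and small $\alpha>0$, the criteria in $P_=$ take the same values at $x^*+\alpha d$ and at $x^*$. Passing to the limit in $j$ gives

$$\sum_{k\in P\setminus P_=}\lambda_k\big(\Phi^k(x^*+\alpha d)-\Phi^k(x^*)\big)\ge0 .$$

Dividing by $\alpha$ and letting $\alpha\downarrow0$, we obtain (5.1).

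The bound $n+1$ also shows that the second alternative can occur only when there are few criteria.

**5.2. Corollary.** *In the setting of Proposition 5.1, let $\operatorname{card}P\ge n+2$. Then $x^*$ is a Pareto minimum if, and only if, $P_==P$.*

Proof. Sufficiency is part of Proposition 5.1. Let $x^*$ be a Pareto minimum and $k\in P$. Every $k$-Lagrangian omits some criterion, so infinitely many members of the sequence in Theorem 2.1 omit the same $r\ne k$. Let $\Phi^l(x)\le\Phi^l(x^*)$ for all $l\ne r$. For a sufficiently late one of these members,

$$0\le L_j(x)-L_j(x^*)\le\Phi^k(x)-\Phi^k(x^*)\le0.$$

Hence $k\in P_=$. ■

Thus, for more than $n+1$ criteria, the test in Proposition 5.1 consists entirely in determining $P_=$. Theorem 3.1 supplies multipliers whatever the number of criteria.

In the following examples $C=R^n$ and $x^*=0$.

**5.3. Example.** The bounds are sharp. Let $1\le\rho\le n$, and let $e_1,\dots,e_n$ be the standard basis. Choose a basis $b_\rho,\dots,b_n$ of the span of $e_\rho,\dots,e_n$ whose sum is $-e_\rho$. Consider the $n+\rho$ differentiable convex criteria

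$$x_i,\ -x_i\quad(i<\rho),\qquad x_\rho,\qquad \big(\max\{0,b_h^{\mathsf T}x\}\big)^2\quad(\rho\le h\le n).$$

If all of them are nonpositive at $x$, then $x_\rho=-\sum_hb_h^{\mathsf T}x\ge0$, and all of them vanish. So $0$ is a Pareto minimum. The gradients at $0$ have rank $\rho$, and $I$ must consist of $x_\rho$ and one member of each pair $\pm x_i$.

A function (3.1) that omits the other member of such a pair is negative at $e_i$ or at $-e_i$. One that omits the criterion containing $b_h$ is negative at the point of the span of $e_\rho,\dots,e_n$ where $b_h^{\mathsf T}x=1$ and $b_l^{\mathsf T}x=0$ for $l\ne h$. Hence all $n+\rho$ criteria occur in $L_j$ for large $j$.

The case $\rho=1$ shows that $n+1$ terms are needed in Theorem 2.1.

For Theorem 4.1 take the $2n$ criteria $\pm x_1,\dots,\pm x_n$. The leading terms are criteria themselves, and all the $V_i$ are coordinate subspaces. Condition (b) requires $V_q=\{0\}$, and a relation (4.2) that contains one member of a pair must contain the other. So $2n$ terms are needed.

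**5.4. Example.** Let $n=1$, $P=[0,1]$ and $\Phi^t(x)=tx^2-t^2x$. Every $x\ne0$ makes some criterion positive, so $0$ is a Pareto minimum.

(i) Can the finite theory detect this? For any finite subfamily containing some $t>0$, a small $x>0$ improves on $0$. Moreover, the criteria $t^2x^2-t^2x$ have the same gradients and cones of constancy at $0$, and for them $x=1/2$ improves on $0$. So these data cannot decide Pareto minimality for infinite families.

(ii) Theorem 3.1 applies with $I=\{1\}$ and

$$L_j=\Phi^1+j^2\Phi^{1/j}=(j+1)x^2-2x,$$

which is negative only for $0<x<2/(j+1)$. Theorem 4.1 applies with the arc $\gamma(s)=s$, the leading term $x^2$, and $V_1=\{0\}$.

(iii) Is infinite differentiability enough in Theorem 4.1? Take instead $\Phi^t(x)=e^{-1/t^2}(x^2-tx)$, with $\Phi^0=0$. The origin is still a Pareto minimum. Arcs starting at $t=0$ have no leading term, and the leading term on $R$ of any other arc has a negative derivative at $0$. So (4.2) has no solution for $i=1$, while (b) fails for $q=0$.

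(iv) Are straight arcs enough? Take $P=[0,1]^2$ and

$$\Phi^t(x)=t_1^5x^2-\big((t_2-t_1^2)^2+t_1^6\big)x .$$

Every leading term on $R$ along a straight or constant arc has a negative derivative at $0$. The arc $(s,s^2)$ has the leading term $x^2$ and establishes Pareto minimality.

**5.5. Example.** The first characterization in [19] treats separately each program that minimizes one criterion subject to no increase in the others. Theorem 2.1 cannot be obtained in this way. Let $n=2$ and

$$\Phi^0=x_2,\qquad\Phi^k=-x_2-x_1/k,\quad k=1,2,\dots$$

The constraints $\Phi^k\le0$, $k\ge1$, imply $x_2\ge0$, so the origin solves the program for $\Phi^0$. The Lagrangians $\Phi^0+\Phi^j=-x_1/j$ certify this asymptotically. However, every $0$-Lagrangian is a nonzero linear function, and is therefore negative at one of the four points $\pm e_1,\pm e_2$. So the origin eventually minimizes no sequence of $0$-Lagrangians.

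This agrees with Theorem 2.1, because $e_1$ improves on the origin. The error term in the limiting Lagrangian is thus unavoidable for a general semi-infinite program. Its removal in Theorems 2.1 and 3.1 depends on Pareto minimality for the whole family, which enters through (2.2).
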